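# How many frames does data association need? Sharp error rates for fixed and adaptive sampling of Brownian targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Storlie, Hannig & Lee (2011) proved that planar Brownian targets which are born, die, split and merge can be tracked consistently as the frames become dense. We ask how well this can be done with $k$ frames when the tracker chooses their times. We use their model with known parameters, no drift, no clutter and a bounded number of targets. If the times are fixed in advance, the smallest probability of misidentifying the genealogy of the targets is asymptotic to $2\pi\Lambda/\log k$, for an explicit constant $\Lambda$. If each time is chosen from the earlier frames, it is asymptotic to $2\Lambda\sqrt{\pi\log k/k}$. If the tracker may also go back in a recording, this error is asymptotically halved. For a fixed number of targets in dimension $d\ge3$, without events, the best online error is $\exp\{-(1+o(1))\sqrt{\kappa k/2}\}$, where $\kappa$ is a many-particle Hardy constant.

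**AMS 2000 subject classifications:** Primary 62L05; secondary 60G35, 60J65.

**Keywords and phrases:** Data association, in-fill asymptotics, sequential design, Bessel clock, Hardy inequality.

## 1. Introduction

A tracker receives the unlabeled positions of several targets in a sequence of frames and must link them into tracks. Storlie, Lee, Hannig & Nychka (2009) gave a model for this problem in which targets may also split and merge. Storlie, Hannig & Lee (2011) showed that, along deterministic grids of mesh $O(1/k)$, their likelihood estimate is almost surely correct for all large $k$. They raised the question of rates, but did not determine the probability of error.

Frames are often costly and their times are often at the tracker's disposal. A radar decides when to look again, and an analyst decides which images of a recording to process. We ask how much this freedom is worth.

### 1.1. A first description of the problem

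Two planar Brownian targets never meet, but they come within distance $r$ with probability of order $1/\log(1/r)$. Equally spaced frames lose their identities when $r\approx k^{-1/2}$.

An adaptive tracker can look more often during an encounter. Its work is measured by the clock $\int|W|^{-2}dt$, where $W$ is the normalized difference of the two positions. The clock has a tail of order $L^{-1/2}$. We show that one unit of clock costs asymptotically $2\log k$ frames online and $\frac12\log k$ frames offline, and that no design pays less. The number of frames needed for error $p$ therefore falls from exponential in $1/p$ to order $p^{-2}\log(1/p)$.

### 1.2. Earlier work

Besides Storlie et al. (2011), the closest work is Kunisky & Niles-Weed (2021). They analyze the matching of two frames of many particles. For equally spaced frames in the plane, they conjecture that faster sampling helps only logarithmically over a wide range of spacings. Houssineau, Singh & Jasra (2017) study parameter estimation under unknown association. Adaptive revisit rates are familiar in radar (van Keuk & Blackman, 1993), and Newstadt, Wei & Hero (2014) study adaptive allocation of sensing effort. We know of no earlier optimal error rate for data association over adaptively chosen frame times.

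Several ideas are borrowed. Steps scaled to the distance from a boundary go back to the walk on spheres of Muller (1956). Large gains from adaptive sampling are known for the minimum of a Brownian path (Calvin, Hefter & Herzwurm, 2017). Our tail estimates rest on formulas of Spitzer (1958, 1964) and Yor (1980), and our lower bounds use a variant of the reflection principle.

Section 2 gives the model, Section 3 the results and Section 4 an example. Section 5 concludes, and the appendices contain the proofs.

## 2. The tracking model

### 2.1. Event Model

Time runs over $[0,1]$. There are $N_0$ initial targets. When $N\geq1$ targets are alive, births, deaths, splits and mergers occur at rates $\lambda_b$, $N\lambda_d$, $N\lambda_s$ and $(N-1)\lambda_m$. When $N=0$ only births occur. The participants are chosen uniformly. A split replaces one target by two new ones, and a merger replaces two by one. The *history* $\mathcal H$ consists of $N_0$ and the times, types and participants of the events.

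A *pair* $e=\{i,j\}$ consists of two targets whose lifetimes overlap in an interval $I_e$ of positive length. Let $\mathcal H^e$ be the history in which the fates of $i$ and $j$ are interchanged. It has the same prior weight as $\mathcal H$.

### 2.2. Location Model

Initial and newborn targets start at independent points with a common Gaussian law. A child of a split starts at its parent's last position plus Gaussian noise. A child of a merger starts at the average of its parents' last positions plus Gaussian noise. Each target then moves as an independent Brownian motion. Call the resulting law $P^0$.

Given $\mathcal H$, the model conditions the difference of each two merging parents, plus Gaussian noise, to vanish. Its law is thus
$$dP=w\,dP^0,\qquad w=g/Z(\mathcal H),\qquad Z(\mathcal H)=E^0[g\mid\mathcal H],$$
where $g$ is the product, over mergers, of the noise density evaluated at the parents' difference. For a pair $e$ put
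$$W_e=\frac{X_i-X_j}{\sqrt2},\qquad \mu_e=\min_{I_e}|W_e|,\qquad C_e=\int_{I_e}\frac{dt}{|W_e(t)|^2}.$$
Let $f_e(t)$ be the density of $W_e(t)$ at the origin under $P(\cdot\mid\mathcal H)$.

### 2.3. Designs and the tracking estimate

A frame is the unlabeled set of positions at one time. A design takes the frame at time $0$ and at most $k$ others, including the one at time $1$. It may be randomized. We call it

- *fixed* if its times do not depend on the data;
- *online* if its times increase and each is chosen from the earlier frames;
- *offline* if each time is chosen anywhere in $[0,1]$ from the frames already seen.

The estimand is the *genealogy*, a directed graph with one edge for each target. Its vertices are the positions at time $0$, the events with their types and time order, and the positions at time $1$. Without events it is the matching of the first frame to the last. Let $R_{\rm fix}(k)$, $R_{\rm on}(k)$ and $R_{\rm off}(k)$ be the infima of the probability of a wrong genealogy, over all estimators and all designs of the stated kind.

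## 3. Main results

**Condition 1.** The history follows Section 2.1, with nonnegative rates and $P(2\le N_0\le M)>0$, conditioned to contain at most $M<\infty$ targets in all.

**Condition 2.** The motions are standard planar Brownian motions without drift. All Gaussian laws in Section 2.2 are nondegenerate.

**Condition 3.** The parameters are known, there are no false alarms or missed detections, and frame times are rational.

Unequal diffusivities along the two axes are removed by rescaling. Rational times serve to avoid questions of measurability.

Set $\alpha(\mathcal H,e)=0$ if the two targets of $e$ start at the same split or end at the same merger. Otherwise set
$$\alpha(\mathcal H,e)=1\{Z(\mathcal H)>Z(\mathcal H^e)\}+\tfrac12\,1\{Z(\mathcal H)=Z(\mathcal H^e)\}.$$
Define
$$\Lambda=E\sum_e\alpha(\mathcal H,e)\int_{I_e}f_e(t)\,dt\ \in(0,\infty).$$

**Theorem 1.** *Assume Conditions 1–3. As $k\to\infty$,*
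$$R_{\rm fix}(k)\sim\frac{2\pi\Lambda}{\log k},\qquad R_{\rm on}(k)\sim2\Lambda\sqrt{\frac{\pi\log k}{k}},\qquad R_{\rm off}(k)\sim\Lambda\sqrt{\frac{\pi\log k}{k}}.$$

For a configuration $x=(x_1,\dots,x_m)$ in $(\mathbb R^d)^m$, let $\delta(x)=\min_{i<j}|x_i-x_j|/\sqrt2$. Put
$$\kappa=\kappa(m,d)=\inf\left\{\frac{\int|\nabla\varphi|^2}{\int\varphi^2\delta^{-2}}:\ 0\ne\varphi\in C_c^\infty(\{\delta>0\})\right\}.$$

**Theorem 2.** *Let $m\ge2$ independent standard Brownian targets move in $\mathbb R^d$, $d\ge3$, from a common nondegenerate Gaussian law and without events. Assume Condition 3. Then $\kappa>0$ and*
$$-\log R_{\rm on}(k)\sim\sqrt{\kappa k/2}.$$
*For $m=2$ the right side is $(d-2)\sqrt{k/8}$.*

**Remark 1.** Equal spacing attains the first rate in Theorem 1. On such a grid, a correct tracking solution in the sense of Storlie et al. (2011) gives the genealogy, outside an event of probability $O(1/k)$. Under Conditions 1–3 their strongly consistent estimate therefore fails with probability at least $(2\pi\Lambda+o(1))/\log k$.

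**Remark 2.** The online rules are simple. In the plane, wait slightly less than $\delta^2/(2\log k)$ after each frame, and keep a sparse regular grid to detect events. For $d\ge3$, wait about $\delta^2/\sqrt{2\kappa n}$ when $n$ frames remain.

**Remark 3.** The weight $\alpha$ reflects the way the model treats mergers. After an unresolved encounter, the odds of the two continuations are $Z(\mathcal H^e):Z(\mathcal H)$, which need not be even.

**Remark 4.** Theorem 2 is not a statement about pairs alone. Approximating the square root of the standard Gaussian density by test functions gives $\kappa(m,3)=O(m^{-1/3})$, because $\delta$ is of order $m^{-2/3}$ under that density. For large $m$ this is below the two-target value $1/4$. Related inequalities appear in Hoffmann-Ostenhof et al. (2008).

## 4. A worked example

Take $m$ planar targets with initial covariance $vI$ and no events. Then $\alpha=1/2$ and $f_e(t)=1/\{2\pi(v+t)\}$, so
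$$\Lambda=\frac{m(m-1)}{8\pi}\log(1+1/v).$$
For $m=4$ and $v=1$, the leading terms in Theorem 1 equal $1\%$ at the following budgets. These figures illustrate the asymptotics and are not finite-sample guarantees.

| Design | Fixed | Online | Offline |
|---|---|---|---|
| Frames | $2^{300}$ | $1.7\times10^5$ | $3.6\times10^4$ |

## 5. Conclusions & further work

Under Conditions 1–3, the slow convergence of planar data association comes from fixing the frame times in advance. Adaptive timing reduces the required budget exponentially, and access to a recording saves a further factor of four. We have not treated clutter, drift, a growing number of targets, or offline designs for $d\ge3$.

## Appendix A: Technical Lemmas

Fix $0<\varepsilon<1/100$. Positive constants $c,K$ may depend on $\varepsilon$ and the model. We use two consequences of Conditions 1 and 2.

First, there are finitely many combinatorial types of history. For each type, $Z$ is a Gaussian integral whose covariance is affine in the event times. Hence $Z$ is Lipschitz in those times and bounded below, and $w\le K$. Events that are negligible under $P^0$ are therefore negligible under $P$.

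Second, each starting point has its own noise. Under $P^0$, given $\mathcal H$ and all Brownian increments, the starting points are jointly Gaussian with covariance at least $cI$. In particular, the difference of two targets has a uniformly bounded density.

**Lemma 1.** *For bounded $F(\mathcal H,e)$ put $\Lambda_F=E\sum_eF\int_{I_e}f_e$. As $L\to\infty$ and $r\to0$,*
$$E\sum_eF\,1\{C_e>L\}=\sqrt{\frac{2\pi}L}\,(\Lambda_F+o(1)),\qquad E\sum_eF\,1\{\mu_e<r\}=\frac{\pi(\Lambda_F+o(1))}{\log(1/r)}.\tag{A1}$$
*The same holds for $P^0$ with its own densities. If each event $A_e$ is determined by $(\mathcal H,W_e)$, then for every $\gamma>0$ and all small $r$,*
$$E\sum_{e\ne e'}1_{A_e}1\{\mu_{e'}<r\}\le\gamma\,E^0\sum_e1_{A_e}+e^{-c_\gamma/r^2}.\tag{A2}$$

*Proof.* Condition on $\mathcal H$. Let $x,y$ be the endpoints of $W_e$ on $I_e$, and put $t=|I_e|$ and $z=|x||y|/t$. Under $P^0$, given $x,y$, the path $W_e$ is a Brownian bridge independent of $w$. So we may replace $w$ by a bounded function of $(\mathcal H,x,y)$.

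Let $p_t$ be the planar heat kernel, and let $I_\nu,K_\nu$ be the modified Bessel functions. The average of $p_t(x,y)$ over the argument of $y$ is
$$\bar p=(2\pi t)^{-1}e^{-(|x|^2+|y|^2)/2t}I_0(z).$$
The substitution $u=s/(t-s)$ gives
$$q(x,y):=\int_0^tp_s(x,0)p_{t-s}(0,y)\,ds=\frac{\bar p\,K_0(z)}{\pi I_0(z)}.$$
By Yor (1980), $E^0[e^{-\nu^2C_e/2}\mid |x|,|y|]=I_\nu(z)/I_0(z)$ for $\nu\ge0$. The representation
$$I_\nu(z)=\frac1\pi\int_0^\pi e^{z\cos u}\cos\nu u\,du-\frac{\sin\nu\pi}\pi\int_0^\infty e^{-z\cosh u-\nu u}du$$
shows that $I_0-I_\nu\sim\nu K_0$ as $\nu\downarrow0$, and that $I_0-I_\nu\le\nu K_0+\pi^2\nu^2I_0/2$. Karamata's Tauberian theorem gives
$$P^0(C_e>L\mid|x|,|y|)\sim\sqrt{2/(\pi L)}\;K_0/I_0,$$
and Markov's inequality bounds this probability by $K(L^{-1}+L^{-1/2}K_0/I_0)$.

Given the radial path, the argument of $y$ is wrapped normal with variance $C_e$. On $\{C_e>L\}$ its density is uniform up to a factor $1+O(e^{-L/2})$. Thus the sub-density of $y$ on this event is asymptotic to $\sqrt{2\pi/L}\,q(x,y)$. Integrating $q$ against the weight and the law of $x$ gives $\int f_e$. Dominated convergence proves the first formula.

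For the second, let $T_r$ be the hitting time of the disc of radius $r$. Spitzer (1958, 1964) showed that
$$\log(1/r)\,P_x(T_r\le s)\to\pi\int_0^sp_u(x,0)\,du\qquad(x\neq0),$$
and that the integrals over $x\in\mathbb R^2$ converge to $\pi s$. The convergence therefore holds in $L^1(dx)$. The strong Markov property at $T_r$ now gives the formula.

For (A2), condition on $\mathcal H$, all increments, and the difference of the starting points of $e$. This determines $A_e$, while the corresponding difference for $e'$ still has a bounded density. So $\mu_{e'}<r$ has conditional probability at most $KS_r$, where $S_r$ is the area of the $r$-neighborhood of the path $W_{e'}$.

Cut that path into pieces of duration $Nr^2$. Their neighborhoods have independent areas, each distributed as $r^2$ times a variable with exponential moments and mean $o(N)$. For large $N$, Cramér's bound gives $E^0(S_r-\gamma')_+\le Ke^{-c/r^2}$ for any prescribed $\gamma'>0$. This proves (A2). $\square$

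Call a path started at $x\neq0$ *blind* if it meets the hyperplane $x^\perp$.

**Lemma 2.** *Let $W$ be a planar Brownian motion run for a fixed time ($a=1$), or a planar Brownian bridge ($a=2$), started away from $0$. Let $\Gamma=\int|W|^{-2}$, and let $B$ be the event that $W$ is blind. Put $\theta=k^{-1+\varepsilon/2}$ and $h_a=a^2/\{2(1-\varepsilon)\log k\}$. Uniformly in the duration and the endpoints,*
$$E[e^{\theta\Gamma};B^c]\le\exp\{(1+o(1))\theta h_a\}.$$

*Proof.* We show in each case that $E[e^{\Gamma/8};B^c]\le K$. It follows that
$$E[e^{\theta\Gamma};B^c]\le1-P(B)+\theta E[\Gamma;B^c]+K\theta^2,\qquad E[\Gamma;B^c]\le K.$$
It then suffices to show that either $P(B)\ge k^{-1+\varepsilon+o(1)}$ or $E[\Gamma;B^c]\le(1+o(1))h_a$.

For $a=1$, scale so that $|x|=1$ and call the duration $h$. By the skew-product representation, on $B^c$ the clock is at most the exit time $\zeta$ of a linear Brownian motion from $(-\pi/2,\pi/2)$. We have $Ee^{\zeta/8}<\infty$. If $h>h_1$, then $P(B)=2\Phi(-h^{-1/2})\ge k^{-1+\varepsilon+o(1)}$. If $h\le h_1$, then $\Gamma\le(1+o(1))h_1$ unless $W$ moves by $h_1^{1/4}$. By the Cauchy–Schwarz inequality, that exception contributes $o(h_1)$.

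For $a=2$, let the bridge run from $x$ to $y$ in time $t$, and put $z=x\cdot y/t$. If $z\le0$ then $P(B)=1$. Otherwise $P(B)=e^{-2z}$. Given $B^c$, the coordinate $V=W\cdot x/|x|$ is a three-dimensional Bessel bridge, and $\Gamma\le\Gamma'=\int V^{-2}$. The law of this bridge has density $e^{-\Gamma'/8}I_0(z)/I_{1/2}(z)$ with respect to the two-dimensional Bessel bridge (Yor, 1980). Hence
$$E[e^{\Gamma'/8};B^c]=\sqrt{2\pi z}\,e^{-z}I_0(z).$$
This is bounded and equals $1+1/(8z)+O(z^{-2})$ as $z\to\infty$. Since $\Gamma'\le8(e^{\Gamma'/8}-1)$, we get $E[\Gamma;B^c]\le(1+o(1))h_2$ when $z\ge1/h_2$. When $z<1/h_2$, we have $P(B)>k^{-1+\varepsilon}$. $\square$

Under $P^0(\cdot\mid\mathcal H)$, the configuration $X(t)$ is a Brownian motion on each *stretch* between events. We ignore stretches with fewer than two targets. Write $\delta(t)=\delta(X(t))$ and $C=\int\delta^{-2}dt\le\sum_eC_e$. The function $\delta$ is 1-Lipschitz. Every nontrivial relabeling $x^\pi$ moves at least two targets, so
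$$|x-x^\pi|\ge2\delta(x).\tag{A3}$$

Divide each stretch into *cells*: a cell starting at $s$ ends when $|X-X(s)|=\varepsilon\delta(s)$, or when the stretch ends. Let $\nu$ be the number of cells. Given a regular grid, call the repeated halves of its intervals, and those intervals themselves, *dyadic*. Let $\nu'$ count the dyadic intervals that lie in a stretch and contain a complete cell, meaning one not cut short by the end of the stretch.

An *$(a,h)$-violation* consists of times $s<t$ in one stretch with $t-s\le h\delta(s)^2$ and $|X(t)-X(s)|\ge a\delta(s)$.

**Lemma 3.** *In any dimension $d\geq2$,*
$$P^0(\nu>n,\ C\le cn)+P^0(\nu\le n,\ \nu'>Kn)\le Ke^{-cn}.$$
*For $1\le a\le2$ and small $h$, an $(a,h)$-violation has $P^0$-probability at most*
$$P^0(\nu>k)+E^0[\min(\nu,k)]\,e^{-(1-7\varepsilon)a^2/(2h)}.$$

*Proof.* The number of stretches is bounded. Consider one, and continue its Brownian motion past its end. If cell $i$ starts at $s_i$ and has length $\ell_i$, the variables $\tau_i=\ell_i/\delta(s_i)^2$ are independent exit times from a ball of radius $\varepsilon$. The cell carries clock at least $\tau_i/(1+\varepsilon)^2$, so Cramér's bound controls the first probability.

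Assign each dyadic interval counted by $\nu'$ to a cell containing its midpoint. Midpoints of dyadic intervals of length at least $\ell_i$ are at least $\ell_i/2$ apart, so cell $i$ receives at most three of these. A shorter interval assigned to it contains a neighboring cell. There are at most $K(1+|\log(\ell_i/\ell_{i\pm1})|)$ such intervals on each side. Thus $\nu'\le K\sum_{i\le\nu+1}(1+|\log\tau_i|)$. Since $|\log\tau_i|$ has exponential moments, Cramér's bound applies again.

Finally, rescale a cell so that $\delta(s_i)=1$, and mark times within it at spacing $\varepsilon^2h$. The expected number of marks is $O(1/h)$. A violation starting in the cell forces one of two displacements from the preceding mark: $a\varepsilon$ within time $\varepsilon^2h$, or $a(1-2\varepsilon)$ within time $(1+2\varepsilon+2\varepsilon^2)h$. Each has conditional probability at most $\exp\{-(1-6\varepsilon+o(1))a^2/(2h)\}$. Sum over the marks and the first $k$ cells. $\square$

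## Appendix B: Propositions

The frame times cut $I_e$ into at most $k$ pieces. Let $B_e$ be the event that $W_e$ is blind on at least one piece, each piece being viewed from its own starting point.

**Proposition 1.** *Let $A_e$ be $\{C_e>L\}$, $\{\mu_e<r\}$ or the sure event. For every design and estimator,*
$$E\sum_e1\{\text{error}\}\,1_{A_e\cap B_e}\ge E\sum_e\alpha(\mathcal H,e)\,1_{A_e\cap B_e}.$$
*In the setting of Theorem 2, $P(\text{error})\ge P(B_e)/2$ for each $e$.*

*Proof.* Condition on any external randomization, and first fix the frame times. On $B_e$, let the first blind piece start at time $s$ from $x$, and let it meet $x^\perp$ first at time $\zeta$. Define a map $\Theta$ as follows:

- On $[s,\zeta]$, apply to $W_e$ the orthogonal map that fixes $x$ and negates $x^\perp$, keeping $X_i+X_j$ unchanged.
- After $\zeta$, interchange the paths and fates of $i$ and $j$.

The two prescriptions agree at $\zeta$. On $I_e$ they transform the increments of $W_e$ by predictable orthogonal maps, which preserves Brownian motion. Afterwards they turn an evolution under $\mathcal H$ into one under $\mathcal H^e$. Hence $\Theta$ is an involution of $\{(\omega,e):\omega\in B_e\}$ that preserves $P^0$ times counting measure. It also preserves the frames, $|W_e|$ and $g$.

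An adaptive design has countably many possible sets of times. The event that it selects a given set is determined by the frames at those times, and so is invariant under the corresponding $\Theta$. The same properties therefore hold for adaptive designs.

Unless the two targets share their first or last event, $\Theta$ changes the genealogy. The estimator then errs at $\omega$ or at $\Theta\omega$. These two points contribute at least $\min(w,w\circ\Theta)$ to the left side. Since $w\circ\Theta=wZ(\mathcal H)/Z(\mathcal H^e)$, this is exactly their contribution to the right side. Without events, $w=1$ and the argument applies to each $e$ separately. $\square$

**Proposition 2.** *Uniformly over fixed designs, with $r=k^{-1/2-\varepsilon}$,*
$$E\sum_e1\{\mu_e<r\}1_{B_e^c}=O(k^{-c}).$$
*Uniformly over online designs ($a=1$) and offline designs ($a=2$), with $L=(1+\varepsilon)kh_a$,*
$$E\sum_e1\{C_e>L\}1_{B_e^c}=O(e^{-k^c}).$$

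*Proof.* Work under $P^0(\cdot\mid\mathcal H)$. For a fixed design let $R=k^{-1/2-\varepsilon/2}$. With probability $1-O(kR^2)$, we have $|W_e|>R$ at every endpoint of a piece. On $\{\mu_e<r\}\cap B_e^c$, the last passage from radius $R$ to radius $r$ before $T_r$ then lies in one piece, and hence in a half-plane.

Consider the successive excursions that start at radius $R/2$ and end at radius $R$ or $r$. The expected number up to $T_r$ is $\log_2(R/r)$. By conformal invariance and the exit estimate for a strip, each reaches $r$ without turning through $\pi$ with probability $O((r/R)^{1/2})$. The first claim follows.

For an online design, the length of each piece is known at its start, so Lemma 2 applies successively. For an offline design, condition on the labeled positions at the frame times and at the ends of $I_e$. The event that a given set of times is selected depends only on these positions. The pieces are therefore independent bridges, and Lemma 2 applies to each. In both cases
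$$E^0[e^{\theta C_e};B_e^c\mid\mathcal H]\le e^{(1+o(1))\theta kh_a}.$$
Markov's inequality finishes the proof. $\square$

For the upper bounds we use a regular grid of mesh $\Delta$ and two distances $b\ll r$:

| | $\Delta$ | $b$ | $r$ |
|---|---|---|---|
| Fixed design | $1/k$ | $k^{-1/2+\varepsilon/2}$ | $k^{-1/2+\varepsilon}$ |
| Adaptive designs | $1/\lceil k^{0.9}\rceil$ | $k^{-0.4}$ | $k^{-0.3}$ |

Call $e$ *close* if $\mu_e<r$. Let $G$ be the event that

1. no grid interval contains two events;
2. no target moves by more than $b$ within a grid interval;
3. at each event, all targets alive just before or just after it are more than $2r$ apart.

Bounded event rates, Gaussian tails and bounded densities give $P(G^c)=O(\Delta+r^2)$.

**Proposition 3.** *There is an estimator using only the grid frames with the following properties on $G$. It is correct if no pair is close. If only $e$ is close, it errs with conditional probability at most*
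$$\alpha(\mathcal H,e)+1\{0<|Z(\mathcal H)-Z(\mathcal H^e)|\le2\sqrt\Delta\}.$$

*Proof.* On $G$, a grid interval contains an event exactly when the number of points changes. In such an interval, link points within distance $b$. These links are correct, and the unlinked points reveal the event's type and participants.

In the other intervals use least-squares matching. It can confuse only targets within distance $(\sqrt M+1)b$. So it is correct unless some frame shows two points within distance $r$.

If that happens and only $e$ is close, the output is the true genealogy or the one with $e$ interchanged. The two affected tracks are identified, so both candidates can be formed. Evaluate $Z$ for each, with event times replaced by grid midpoints. This incurs an error $O(\Delta)$. Choose the smaller value if the two differ by more than $\sqrt\Delta$, and otherwise toss a fair coin. $\square$

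**Proposition 4.** *Let $a=1$ in the online case and $a=2-4\varepsilon$ in the offline case. Put $h=(1-8\varepsilon)a^2/(2\log k)$ and $L=(1-20\varepsilon)hk$. There is a procedure of the stated kind that adds frames to the grid such that, outside an event of probability $O(k^{-1/2})$:*

1. *if it finishes within the budget, it yields the true genealogy;*
2. *if $C\le L$, it finishes within the budget.*

*Proof.* Lemmas 1 and 3 give $P^0(\nu>n)=O(n^{-1/2})$, so $E^0\min(\nu,k)=O(\sqrt k)$. By Lemma 3, an $(a,h)$-violation has probability $O(k^{-1/2})$. We may therefore assume that none occurs, that $G$ holds, and that $\nu+\nu'\le KL$ if $C\le L$. Grid intervals containing events are linked as in Proposition 3. Elsewhere we use least squares.

*Online.* After a frame at $s$, wait a rational time between $(1-\varepsilon)h\delta(s)^2$ and $h\delta(s)^2$, or until the next grid time if that is sooner. Each displacement within a stretch is smaller than $\delta(s)$, so the links are correct by (A3).

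A step that lies in one cell and does not end at a grid time carries clock at least $(1-5\varepsilon)h$. The number of frames is thus at most
$$\frac C{(1-5\varepsilon)h}+O(\nu+k^{0.9}).$$
This is below $k$ for large $k$ when $C\le L$.

*Offline.* Process each event-free grid interval recursively. If the current interval $I=[s,t]$ has $|I|\le\sqrt h\,\delta(s)^2$, make a *trial*: divide $I$ into
$$\left\lceil\frac{|I|}{(1-4\varepsilon)^2h\,\delta(s)^2}\right\rceil$$
equal parts. The trial succeeds if all its consecutive frames $x,y$ are at most $h\delta(x)^2$ apart in time and satisfy $\min_\pi|y-x^\pi|\le4\varepsilon\delta(x)$. On success, link the trial frames and stop. On failure, or if no trial is made, take the midpoint frame and process both halves.

By (A3), a wrong link in a successful trial requires a displacement of at least $(2-4\varepsilon)\delta(x)$, which is a violation. This proves the first assertion.

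Call $I$ *calm* if it contains no complete cell. It is then covered by two consecutive cells, so every displacement in $I$ is at most $4\varepsilon\min_I\delta$. A trial on a calm interval therefore succeeds. It uses at most $(1+18\varepsilon)h^{-1}\int_I\delta^{-2}$ new frames.

The recursion below a maximal calm interval $I$ has $1+O(h^{-1/2}\int_I\delta^{-2})$ nodes. There are at most $\nu'$ intervals that are not calm, and a trial on one uses $O(h^{-1/2})$ frames. The total is at most
$$(1+18\varepsilon)\frac Ch+O\left(k^{0.9}+\frac{C+\nu'}{\sqrt h}\right).$$
When $C\le L$, this is at most $(1-2\varepsilon)k+o(k)$. $\square$

## Appendix C: Proof of Theorem 1

*Lower bounds.* Take $A_e=\{\mu_e<r\}$ for fixed designs and $A_e=\{C_e>L\}$ for adaptive ones, with $r$ and $L$ as in Proposition 2. By Bonferroni's inequality,
$$P(\text{error})\ge E\sum_e1\{\text{error}\}1_{A_e\cap B_e}-E\sum_{e\ne e'}1_{A_e\cap A_{e'}}.$$
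Since $C_{e'}>L$ implies $\mu_{e'}<L^{-1/2}$, (A2) makes the last term of smaller order than the rates in (A1). Propositions 1 and 2 and Lemma 1 then give the lower bounds
$$\frac{\pi\Lambda+o(1)}{(\frac12+\varepsilon)\log k}\qquad\text{and}\qquad(\Lambda+o(1))\sqrt{\frac{2\pi}{(1+\varepsilon)kh_a}},$$
where $a=1$ online and $a=2$ offline. Let $\varepsilon\downarrow0$.

*Upper bounds.* The extra indicator in Proposition 3 is negligible. To see this, apply Lemma 1 with $F=1\{0<|Z(\mathcal H)-Z(\mathcal H^e)|\le\gamma\}$ and let $\gamma\downarrow0$.

For the fixed design use Proposition 3. By (A2), two pairs are close with probability $o(1/\log k)$. Lemma 1 bounds the error by $(\pi\Lambda+o(1))/\{(\frac12-\varepsilon)\log k\}$.

For an adaptive design, reserve the grid frames and run Proposition 4, with its value of $L$. If the remaining budget runs out, use Proposition 3 instead. Outside an event of probability $O(k^{-1/2})=o(L^{-1/2})$, an error requires both $C>L$ and an error of that fallback estimator.

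If $C>L$, some pair has $C_e>L/M^2$, and this pair is close. By (A2), the event that this happens and another pair is close has probability $o(L^{-1/2})$. Pairs that are not close carry total clock at most $M^2r^{-2}=o(L)$. Hence we may assume that exactly one pair $e$ is close and that $C_e>L-o(L)$. Proposition 3 and Lemma 1 bound the error by $(\Lambda+o(1))\sqrt{2\pi/L}$.

As $\varepsilon\downarrow0$, the ratio $L\log k/k$ tends to $1/2$ online and to $2$ offline. These bounds match the lower bounds. $\square$

## Appendix D: Proof of Theorem 2

Apply Hardy's inequality in each variable $(x_i-x_j)/\sqrt2$ and sum. Since
$$\sum_{i<j}\tfrac12|\nabla_i\varphi-\nabla_j\varphi|^2\le\tfrac m2|\nabla\varphi|^2,$$
we obtain $\kappa\ge(d-2)^2/(2m)$. For $m=2$ there is equality, because Hardy's constant is sharp.

*Upper bound on the error.* The set $\{\delta=0\}$ is polar, so the inequality defining $\kappa$ extends to $H^1(\mathbb R^{md})$. The Feynman–Kac semigroups with potentials $\frac\kappa2\min(\delta^{-2},n)$ are therefore contractions of $L^2$. The initial density is in $L^2$, so monotone convergence gives $E[e^{\kappa C/2}e^{-|X(1)|}]<\infty$. By Hölder's inequality,
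$$Ee^{\theta C}<\infty\qquad\text{for all }\theta<\kappa/2.\tag{A4}$$
Together with Lemma 3, this gives $P(\nu>k^{3/4})\le Ke^{-ck^{3/4}}$.

Put $E_j=\sqrt{\kappa(k-j)/2}$. After the frame at $t_j$, wait a rational time between $1-\varepsilon$ and $1$ times $\delta(t_j)^2/(2E_j)$. Stop at time $1$, and place the $k$th frame there if it has not been reached. Link by least squares.

Let $J=\lfloor(1-\varepsilon)k\rfloor$ and $j\le J$. On $\{t_j<1\}$, all but $O(\nu)$ of the steps $i<j$ carry clock at least $(1-5\varepsilon)/(2E_i)$. Moreover $1/E_i=O(k^{-1/2})$ and
$$\sum_{i<j}\frac1{2E_i}=\frac2\kappa(E_0-E_j)+O(1).$$
By (A4), uniformly in $j\le J$,
$$P(t_j<1)\le\exp\{-(1-5\varepsilon)(E_0-E_j)+o(\sqrt k)\}.$$
By (A3), step $j$ is linked wrongly with conditional probability at most $\exp\{-E_j+o(\sqrt k)\}$. Sum over $j<J$ and add $P(t_J<1)$. The error is at most
$$\exp\{-(1-5\varepsilon)(1-\sqrt\varepsilon)E_0+o(\sqrt k)\}.$$
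Let $\varepsilon\downarrow0$.

*Lower bound on the error.* Choose a smooth bounded connected domain $D$, with closure in $\{\delta>0\}$, on which the principal Dirichlet eigenvalue $\kappa'$ of $-\delta^2\nabla^2$ is below $\kappa+\varepsilon$. In the clock $u(t)=\int_0^t\delta^{-2}$, the configuration is a uniformly elliptic diffusion on $D$ with generator $\frac12\delta^2\nabla^2$. Its probability of surviving for clock time $u$ is at most $Ke^{-\kappa'u/2}$ from every point. It is at least $ce^{-\kappa'u/2}$ from a fixed interior ball. By scaling, the same holds on $D/k$.

Define $U$ by $\kappa'U^2/2=(1+6\varepsilon)k$. Let $A$ be the event that $X$ starts in $D/k$ and stays there until the clock reaches $U$. On $A$ this takes real time $O(U/k^2)<1$, and
$$P(A)\ge ck^{-md}e^{-\kappa'U/2}.$$
Let $A'\subset A$ require in addition that at most $k^{3/4}$ cells begin before the clock reaches $U$. The Cramér bound in Lemma 3 gives $P(A\setminus A')\le Ke^{-ck^{3/4}}$. Hence $P(A')\ge P(A)/2$ for large $k$.

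Take any online design and put $\eta_j=(t_{j+1}-t_j)/\delta(t_j)^2$. Let $S$ be the first $j$ with
$$u(t_j)<U\qquad\text{and}\qquad1/\eta_j\le\kappa'(U-u(t_j)).$$

We claim that $S$ exists on $A'$. If it does not, the contribution of step $j$ to $\int_0^U\kappa'(U-u)\,du$ is at most its clock increment, cut off at $U$, divided by $\eta_j$. This ratio is at most $1+5\varepsilon$ for a step inside one cell. It is at most $K$ for every step, since $\delta$ varies by a bounded factor on $D/k$. Thus
$$(1+6\varepsilon)k\le(1+5\varepsilon)k+O(k^{3/4}),$$
which is false for large $k$.

Let $\mathcal F_t$ be the labeled past. Given $\mathcal F_{t_S}$, the closest pair is blind on step $S$ with probability
$$2\Phi(-\eta_S^{-1/2})\ge ck^{-1/4}e^{-\kappa'(U-u(t_S))/2}\ge c'k^{-1/4}P(A\mid\mathcal F_{t_S}).$$
It follows that $P(\bigcup_eB_e)\ge c'k^{-1/4}P(A')$. By Proposition 1,
$$R_{\rm on}(k)\ge ck^{-md-1/4}\exp\left\{-\sqrt{(1+6\varepsilon)\kappa'k/2}\right\}.$$
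Letting $\varepsilon\downarrow0$ completes the proof. $\square$
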